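\documentclass[journal, onecolumn, 12pt]{IEEEtran}
\usepackage{times}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{cite}

\def\conv{\otimes}
\def\N{{\cal N}}
\def\Dl{{d\ell}}
\def\F{{\mathcal{F}}}
\def\RR{{\mathbb{R}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Direct Proof of the SCED Schedulability Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Liebeherr's schedulability condition for fluid-flow
Service Curve Earliest Deadline First (SCED) scheduling at a link with a strict
service curve. The proof is a single count of the bits that are due before a
given time. It covers arbitrary envelopes and service curves, with or without
preemption, when bits are sent in deadline order except that arrivals do not
interrupt a packet. If keeping packets whole makes this order impossible, the
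condition is no longer sufficient, and the same count yields two replacements.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Service Curve Earliest Deadline First (SCED) \cite{SCED} turns a service
guarantee into a scheduling rule. Each flow $j$ specifies a service curve $S_j$,
the curve determines when each bit of the flow is due, and the link gives
precedence to the bits that are due first. A schedulability condition tells
which flows can be admitted together. For flows with envelopes $E_j$, packets of
size at most $\ell_{\max}$, and a link with strict service curve $C$, the main
theorem of Liebeherr \cite[Theorem~1]{Fluid} states that
$\sum_j E_j \conv S_j \le [C-\ell_{\max}]^+$ is sufficient.

The proof in \cite{Fluid} starts from a deadline violation. It introduces a
two-parameter arrival function, proves two lemmas about it, determines the state
of each flow at the beginning of a busy interval, derives a contradiction, and
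translates the outcome by the duality of the max-plus and min-plus calculus
\cite{Duality}. Earlier versions of the condition appear in
\cite{SCED,Book-Chang,Book-LeBoudec}. The simplest earlier proof known to us, and
the closest to ours, is that of Le Boudec and Thiran
\cite[Sec.~2.3.2]{Book-LeBoudec} for equal-sized packets at a slotted link of
constant rate. It is also indirect. It singles out the flows that have traffic
with an early deadline in a busy interval, shows that these flows are empty when
the interval begins, and shows that none of them is ahead of its deadlines when
it ends. More recently, Xu and Andersland \cite{Xu} have characterized
schedulability for a wider class of guarantees, again for unit-sized tasks and a
slotted server of constant capacity.

In this paper, we show that the state of the individual flows need not be
examined. Among the bits that are due before time $t$ and arrive from a suitable
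time $s$ on, we find both the overdue bits and all but one packet of what the
link sends in $(s,t)$. Comparing the three amounts proves the theorem, without
auxiliary lemmas, a selection of flows, or an argument by contradiction.
The ingredients are known. Looking back to the last time when the server was
idle or worked on a later deadline is standard in deadline scheduling
\cite{LiuLayland,Baruah}, and so is charging one packet for non-preemption
\cite{EDF}. Measuring the demand of a flow by the positive part of
``due by $t$ minus arrived by $s$'' is done in \cite{Book-LeBoudec,Xu}.
Our contribution is the count that joins them.

Sec.~\ref{sec:netcalc} fixes notation and Sec.~\ref{sec:fluidSCED} describes the
scheduler. Sec.~\ref{sec:sched} contains the theorem and its proof.
Sec.~\ref{sec:packet} treats packets that cannot be sent in the order of the
deadlines of their bits.

\section{Network Calculus Notation}
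\label{sec:netcalc}

We use the notation of \cite{Fluid}. The class $\F_o$ consists of the
non-decreasing, left-continuous functions from $\RR$ to $[0,\infty]$ that vanish
on $(-\infty,0]$. It is closed under the convolution\footnote{This is standard.
For left-continuity, let $t_n \uparrow t$, and let $s_n$ attain the infimum at
$t_n$ to within $1/n$. Since $F$ and $G$ are lower semicontinuous, a limit point
$s$ of the $s_n$ satisfies
$\lim_n F \conv G(t_n) \ge F(s)+G(t-s) \ge F \conv G(t)$.}
\[
F \conv G(t) = \inf_{0 \le s \le t} \{F(s) + G(t-s)\} \, .
\]
We write $[x]^+ = \max\{x,0\}$. The upper pseudo-inverse of $F \in \F_o$ is
$F^\uparrow(\nu) = \inf\{\tau \mid F(\tau) > \nu\}$. For $\nu \ge 0$,
\begin{align}
F^\uparrow(\nu) < t \quad \Longleftrightarrow \quad \nu < F(t) \, ,
\label{eq:inverse}
\end{align}
because, by left-continuity, both sides say that $F(\tau) > \nu$ for some
$\tau < t$.

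A link is shared by a finite set $\N$ of flows. The finite-valued functions
$A_j, D_j \in \F_o$, with $D_j \le A_j$, count the arrivals and departures of
flow $j$ before a given time. The backlog at time $t$ is
$\sum_j (A_j(t) - D_j(t))$. Flow $j$ has the {\it envelope} $E_j \in \F_o$ if
$A_j(s+\tau) - A_j(s) \le E_j(\tau)$ for all $s, \tau \ge 0$, and it is
guaranteed the {\it service curve} $S_j \in \F_o$ if $D_j \ge A_j \conv S_j$.

The link has the {\it strict service curve} $C \in \F_o$ if
$\sum_j (D_j(t) - D_j(s)) \ge C(t-s)$ whenever the backlog is positive
throughout $(s,t]$. End points do not matter here. If the backlog is positive
throughout $(s,t)$, then at least $C(t-s)$ departs in $(s,t)$, as one sees by
exhausting the interval from inside and using the left-continuity of $C$.

\section{Fluid-Flow SCED}
\label{sec:fluidSCED}

The bits of a flow are labeled by real numbers $\nu \ge 0$, and an amount of
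traffic is the total length of a set of labels. Bit $\nu$ of flow $j$ arrives at
time $A_j^\uparrow(\nu)$ and departs at time $D_j^\uparrow(\nu)$. SCED gives it
the deadline $\Dl_j(\nu) = (A_j \conv S_j)^\uparrow(\nu)$
\cite[Eq.~(3)]{Fluid}. By~\eqref{eq:inverse}, this bit
\begin{align}
\begin{aligned}
\text{arrives before } t &\quad \Longleftrightarrow \quad \nu < A_j(t) \, , \\
\text{departs before } t &\quad \Longleftrightarrow \quad \nu < D_j(t) \, , \\
\text{has a deadline before } t &\quad \Longleftrightarrow \quad
\nu < A_j \conv S_j(t) \, .
\end{aligned}
\label{eq:bits}
\end{align}
When we compare times, ``before'' is strict and ``by'' allows equality.

A non-preemptive link sends one packet at a time, each of size at most
$\ell_{\max}$. We say that a bit is {\it started} when the transmission of its
packet begins. At a preemptive link, a bit is started when it departs, and
$\ell_{\max} = 0$. The scheduler of \cite{Fluid} follows the order of deadlines,
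except that an arrival cannot displace a packet that is under way. That is, it
obeys the following rule.
\begin{quote}
{\bf (S)} \ If bit $b'$ has an earlier deadline than bit $b$ and arrives before
$b$ is started, then $b'$ is sent ahead of $b$: it is started no later than $b$
and departs no later than $b$.
\end{quote}
Ties between flows may be broken in any way. The rule holds for preemptive
earliest-deadline-first scheduling. It also holds for its non-preemptive version
when each packet has one deadline, which is how the proof in \cite{Fluid} treats
packets. We use only (S), so the bits of a packet may have different deadlines.

\section{Schedulability Condition}
\label{sec:sched}

\subsection{Main Result}

\begin{theorem}[Liebeherr \cite{Fluid}]
\label{theorem:main}
Let flows with envelopes $\{E_j\}_{j \in \N}$ share a link with strict service
curve $C$ under SCED, that is, with deadlines $\Dl_j$ and rule~(S). If
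\begin{align}
\sum_{j \in \N} E_j \conv S_j(t) \le \left[ C(t) - \ell_{\max} \right]^+
\qquad \text{for all } t \ge 0 \, ,
\label{eq:cond}
\end{align}
then $D_j \ge A_j \conv S_j$ for every $j \in \N$.
\end{theorem}

Note that all functions may have jumps, that no convexity or concavity is
assumed, and that a bounded interval may contain infinitely many busy periods.

\begin{proof}
Fix $t > 0$ and call a bit {\it urgent} if its deadline is before $t$.
By~\eqref{eq:bits}, the urgent bits of flow $j$ are those below
$x_j = A_j \conv S_j(t)$. Let $U$ be the set of times in $[0,t)$ at which the
link has no backlog, or starts a non-urgent bit that departs before $t$.
Then $0 \in U$, and we set $s = \sup U$.

An urgent bit that arrives before $s$ arrives before some $u \in U$. It is
therefore started by time $u \le s$ and departs before $t$. This is clear if
there is no backlog at $u$, and follows from (S) otherwise. Hence, the urgent
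bits that arrive at $s$ or later include two disjoint groups:
\begin{itemize}
\item {\it The urgent bits that do not depart before $t$.} By~\eqref{eq:bits},
they amount to $\sum_j [x_j - D_j(t)]^+$.

\item {\it The bits that are started after $s$ and depart before $t$,} which are
all urgent by the choice of $s$. They amount to at least
$[C(t-s) - \ell_{\max}]^+$, since the link is backlogged throughout $(s,t)$, and
at most one packet of what it sends there was started by time $s$.
\end{itemize}
On the other hand, the urgent bits of flow $j$ that arrive at $s$ or later are
those with $A_j(s) \le \nu < x_j$. They amount to at most $E_j \conv S_j(t-s)$,
since for all $0 \le \tau \le t-s$,
\[
x_j - A_j(s) \le A_j(s+\tau) + S_j(t-s-\tau) - A_j(s)
\le E_j(\tau) + S_j(t-s-\tau) \, .
\]
Comparing the amounts gives
\begin{align}
\sum_{j \in \N} \left[ x_j - D_j(t) \right]^+
+ \left[ C(t-s) - \ell_{\max} \right]^+
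\le \sum_{j \in \N} E_j \conv S_j(t-s) \, .
\label{eq:count}
\end{align}
The second term is finite, as it is at most $\sum_j D_j(t)$.
By~\eqref{eq:cond}, the first sum vanishes, so $D_j(t) \ge x_j$ for all $j$.
\end{proof}

Every flow has the envelope with $E_j(t) = \infty$ for $t > 0$, for which
$E_j \conv S_j = S_j$. This recovers the test of \cite{Fluid} for unconstrained
arrivals.

\begin{corollary}
At a link with strict service curve $C$, SCED with rule~(S) guarantees the
service curves $\{S_j\}_{j \in \N}$ for all arrivals if
$\sum_j S_j(t) \le [C(t) - \ell_{\max}]^+$ for all $t \ge 0$.
\end{corollary}

\subsection{Relation to Earlier Proofs}

The proofs in \cite{Book-LeBoudec,Fluid} rest on an equality for each flow at the
beginning of the busy interval. It says that the flow has no backlog in
\cite{Book-LeBoudec}, and that all its earlier arrivals are urgent in
\cite[Eq.~(5)]{Fluid}. Neither holds for a flow with a backlog of non-urgent
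bits, so such flows must be identified and set aside. (This step is needed, but
omitted, in \cite{Fluid}.) Our count has no such equality. For a flow of this
kind, the range $A_j(s) \le \nu < x_j$ is empty.

The count also removes a case distinction. The argument in \cite{Fluid} ends
with an inequality $\sum_j E_j \conv S_j(\tau) + \ell_{\max} > C(\tau)$. This
contradicts~\eqref{eq:cond} only if $C(\tau) \ge \ell_{\max}$, so short intervals
need a separate argument. Inequality~\eqref{eq:count} covers all $s$, including
$s = t$. Since it was derived without~\eqref{eq:cond}, it also bounds the total
overdue traffic when the condition fails.

\section{Packetized Systems}
\label{sec:packet}

This section is not needed for Theorem~\ref{theorem:main}, but explains its
scope. If the deadlines of two queued packets interleave, neither can be sent
whole without violating (S). A reading of \cite[Theorem~1]{Fluid} that includes
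this situation is false, however the packets are ordered.

To see this, consider a link of constant rate one, so that $C(t) = t$. Let each
of $N$ flows send a single packet of size $\ell_{\max} = 1$ at time zero, and let
\begin{align}
E_j = A_j \, , \qquad S_j(t) = \frac{[t-k]^+}{N} \, , \qquad 0 \le k < N-1 \, .
\label{eq:example}
\end{align}
Then $\sum_j E_j \conv S_j \le \sum_j S_j = [C - k\ell_{\max}]^+$, and
$A_j \conv S_j(N-1) = (N-1-k)/N > 0$ for every $j$. Without preemption, the last
packet cannot begin before time $N-1$, and its flow has $D_j(N-1) = 0$.
For $N = 3$ and $k = 1$, condition~\eqref{eq:cond} holds, and yet no
non-preemptive scheduler guarantees the service curves.

One can weaken the guarantee or strengthen the condition. The first option, in
part (a) below, is in the spirit of the packet-level results for constant-rate
links in \cite{Book-LeBoudec,HFSC}.

\begin{corollary}
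\label{coro:packet}
Let $N$ flows with envelopes $E_j$ share a non-preemptive link with strict
service curve $C$. Suppose that packets arrive whole, and that the link always
selects a queued packet with the earliest packet deadline, keeping the order
within each flow.
\begin{itemize}
\item[(a)] If the deadline of a packet is the supremum of $\Dl_j$ over its bits,
then~\eqref{eq:cond} implies $D_j \ge A_j \conv S_j - \ell_{\max}$ for all $j$.
\item[(b)] If the deadline of a packet is that of its first bit, then
$\sum_j E_j \conv S_j \le [C - (N-1)\ell_{\max}]^+$ implies
$D_j \ge A_j \conv S_j$ for all $j$.
\end{itemize}
\end{corollary}

By~\eqref{eq:example}, the factor $N-1$ in (b) cannot be reduced for any
non-preemptive scheduler.

\begin{proof}
(a) Give each bit the deadline of its packet. Then (S) holds. The new deadlines
are non-decreasing within a flow and no earlier than the old ones, so the urgent
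bits of flow $j$ form an interval $[0,x_j)$ with $x_j \le A_j \conv S_j(t)$.
This is all that the derivation of~\eqref{eq:count} uses about $x_j$, and we get
$D_j(t) \ge x_j$. If $0 \le \nu < A_j \conv S_j(t) - \ell_{\max}$, the packet of
bit $\nu$ has a deadline of at most $\Dl_j(\nu + \ell_{\max}) < t$. Thus,
$x_j \ge A_j \conv S_j(t) - \ell_{\max}$.

(b) Define urgent bits and $x_j$ as for Theorem~\ref{theorem:main}, and suppose
that $D_i(t) < x_i$ for some $i$. Let $U$ be the set of times in $[0,t)$ at which
the link has no backlog or begins a packet whose first bit is not urgent, and let
$s = \sup U$. An urgent bit that arrives before $u \in U$ departs by time $u$.
So the urgent bits that depart in $(s,t)$, and those that do not depart before
$t$, all arrive at $s$ or later.

For each flow, the non-urgent bits that depart in $(s,t)$ lie in one packet,
since a second such packet would begin in $(s,t)$ with a non-urgent bit. Flow $i$
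has no such bits, because $D_i(t) < x_i$. As the link is backlogged throughout
$(s,t)$, it sends at least $[C(t-s) - (N-1)\ell_{\max}]^+$ urgent traffic there.
Hence~\eqref{eq:count} holds with $(N-1)\ell_{\max}$ in place of $\ell_{\max}$.
This gives $D_i(t) \ge x_i$, a contradiction.
\end{proof}

\section{Conclusions}

When bits are sent in deadline order, apart from arrivals during a packet
transmission, the SCED schedulability condition follows from one inequality:
over a suitable interval, the overdue traffic and the service assured to urgent
traffic together cannot exceed the urgent arrivals. The same inequality yields
guarantees for links that order whole packets by their first or their last bit.

\end{document}
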